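\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Short derivation of the complete solution to a tropical optimization problem via a rank-one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
A minimization problem over an idempotent semifield is examined, in which the objective function generalizes the span seminorm. A theorem of Krivulin identifies its solutions with the regular vectors in the linear span of an explicit family of columns, built by matrix sparsification. We give a short, self-contained proof of this theorem. Optimality is expressed as one linear inequality with a matrix of rank one on the left, and this matrix is shown to be unchanged when multiplied by any of the generating matrices. The proof needs no preliminary sparsification lemma, no representation lemma for parametrized sets, and no Kleene star. The validity of sparsification comes out as a corollary. A numerical example accompanies the argument.
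\end{abstract}

\section{Introduction}

Tropical algebra studies systems in which addition is idempotent, such as the real numbers with the maximum in the role of the sum. Its ties with optimization and scheduling go back to the beginnings of the subject, and are described in the books by Cuninghame-Green \cite{CG79}, Baccelli et al.\ \cite{BCOQ}, and Butkovi\v{c} \cite{B10}. One criterion that arises in scheduling is the span seminorm, the gap between the largest and smallest components of a vector. Butkovi\v{c} and Tam \cite{BT09} optimized it over the image of a max-linear map, and Krivulin \cite{K13} found the optimal value and some solutions of a more general problem, which can be written as
$$
\text{minimize}\quad\bm{q}^{-}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
$$
Here the matrix $\bm{A}$ and the vectors $\bm{p}$ and $\bm{q}$ are the data, products are tropical, and the superscript denotes conjugate transposition.

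The complete solution is due to Krivulin \cite{K15,K17}, and is the main result of \cite{K17} (Theorem~12; we use the numbering of the arXiv version). The proof there turns the problem into an equation and an inequality that share a scalar parameter. It removes the small entries of $\bm{A}$, covers the solution set by parametrized boxes, converts each of these into a linear span, and finally merges the spans.

Another route leads through general two-sided systems. Their solution sets are finitely generated, by a result of Butkovi\v{c} and Heged\"{u}s \cite{BH84}, and can be described by choosing dominant terms in each row, as in Lorenzo and de la Puente \cite{LP11} and Sergeev and Wagneur \cite{SW11}. The closest results of this kind are those of Krivulin \cite{K18,K20}, where the generators are Kleene stars that pass a trace test. For the companion maximization problem, a simplified proof was given by Krivulin and Sergeev \cite{KS19}.

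Our aim is to prove the minimization theorem directly from the definitions. We take the matrix $\bm{T}$, which serves in \cite{K17} as a table of thresholds, and use it as a coefficient matrix: a regular vector is optimal exactly when $\bm{T}\bm{x}\leq\bm{A}\bm{x}$. Because $\bm{T}$ has rank one, each of Krivulin's generating matrices $\bm{S}_{\bm{G}}$ satisfies
$$
\bm{T}\bm{S}_{\bm{G}}=\bm{T}\leq\bm{A}\bm{S}_{\bm{G}},
$$
which accounts for all linear combinations of the generators at once. In the other direction, every solution is a fixed point of one of these matrices.

The theorem, the bound that gives the minimum, and the selection of a largest term in each row are all taken from \cite{K13,K17}. Checking a two-sided inequality on a whole generating matrix is a device of \cite{K18,K20}. Our contribution is the rank-one formulation together with the identity $\bm{T}\bm{S}_{\bm{G}}=\bm{T}$, which make the remaining machinery unnecessary.

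Section~\ref{S-PR} fixes the notation, and Section~\ref{S-TOP} sets up the problem and the generators. Section~\ref{S-SMP} contains the proof, an example, and a comparison with the earlier arguments. No outside result is used in the proof.

\section{Preliminary results}
\label{S-PR}

We keep the setting and notation of \cite{K17}, and verify the two elementary facts that are needed later.

\subsection{Idempotent semifield}

Throughout, $\mathbb{X}$ is a commutative semiring with zero $\mathbb{0}$ and identity $\mathbb{1}$, in which $x\oplus x=x$ for all $x$ and every nonzero element is invertible. We write $x\leq y$ when $x\oplus y=y$. As in \cite{K17}, this order is total, so a finite sum equals its largest term. Sums and products preserve the order, and inversion reverses it. The model case is $\mathbb{R}_{\max,+}$, the set $\mathbb{R}\cup\{-\infty\}$ with $\max$ as addition and $+$ as multiplication.

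\subsection{Matrix and vector algebra}

Matrices over $\mathbb{X}$ are added and multiplied by the usual formulas and compared entry by entry, and $\bm{I}$ is the identity matrix. A vector is \emph{regular} if none of its components is $\mathbb{0}$, and a matrix is \emph{row-regular} if none of its rows is zero. Thus a row-regular matrix maps regular vectors to regular vectors. The \emph{conjugate transpose} $\bm{A}^{-}$ of a matrix or vector is formed by transposing it and inverting its nonzero entries.

Call a matrix $\bm{G}=(g_{ij})$ \emph{row-monomial} if each of its rows contains exactly one nonzero entry. For such a matrix, and any $\bm{Y}=(y_{ik})$ and $\bm{Z}=(z_{jk})$ of matching sizes,
\begin{equation}
\bm{G}^{-}\bm{Y}\leq\bm{Z}
\quad\Longleftrightarrow\quad
\bm{Y}\leq\bm{G}\bm{Z}.
\label{E-rule}
\end{equation}
Indeed, both sides say that $y_{ik}\leq g_{ij}z_{jk}$ for all $i,j,k$ with $g_{ij}\ne\mathbb{0}$. This is a familiar case of residuation (see, e.g., \cite[Section~2.2]{K20}). A regular column vector is row-monomial, so it can play the part of $\bm{G}$ in \eqref{E-rule}.

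\subsection{Linear dependence}
\label{S-LD}

The \emph{span} of a matrix $\bm{M}$ consists of all vectors $\bm{M}\bm{v}$. Deleting a column that is a linear combination of the other columns does not alter the span. Repeating this for as long as possible leaves a \emph{maximal linearly independent system} of columns, in the sense of \cite[Section~2.3]{K17} and \cite[Section~2.2]{K18}.

Suppose that $\bm{M}$ has nonzero columns $\bm{m}_{j}$, and that its span contains a regular vector. Then
\begin{equation}
\{\text{regular vectors in the span of }\bm{M}\}
=
\{\bm{M}\bm{v}\mid\bm{v}\text{ is regular}\}.
\label{E-reg}
\end{equation}
The inclusion $\supseteq$ holds because $\bm{M}$ must be row-regular. Conversely, if $\bm{x}=\bm{M}\bm{v}$ is regular, then $\bm{m}_{j}\leq\bm{x}(\bm{x}^{-}\bm{m}_{j})$ by \eqref{E-rule}. Hence each zero component $v_{j}$ can be raised to $(\bm{x}^{-}\bm{m}_{j})^{-1}$ without changing $\bm{M}\bm{v}$.

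\section{Tropical optimization problem}
\label{S-TOP}

Fix a row-regular matrix $\bm{A}=(a_{ij})\in\mathbb{X}^{m\times n}$, a nonzero vector $\bm{p}\in\mathbb{X}^{m}$, and a regular vector $\bm{q}\in\mathbb{X}^{n}$. By a \emph{solution} we mean a regular vector $\bm{x}\in\mathbb{X}^{n}$ that is optimal, among regular vectors, in the problem
\begin{equation}
\text{minimize}\quad f(\bm{x})=\bm{q}^{-}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
\label{P-min}
\end{equation}

The answer is expressed through the following objects from \cite{K17}. Put
$$
\Delta=(\bm{A}\bm{q})^{-}\bm{p},
\qquad
\bm{T}=(t_{ij})=\Delta^{-1}\bm{p}\bm{q}^{-},
$$
where $\Delta\ne\mathbb{0}$ because $\bm{A}\bm{q}$ is regular and $\bm{p}$ is nonzero. The \emph{sparsified matrix} $\widehat{\bm{A}}$ retains the entries of $\bm{A}$ with $a_{ij}\geq t_{ij}$, and has $\mathbb{0}$ elsewhere. Let $\mathcal{A}$ be the set of row-monomial matrices that retain one nonzero entry from each row of $\widehat{\bm{A}}$. With every $\bm{G}\in\mathcal{A}$ we associate the \emph{generating matrix}
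$$
\bm{S}_{\bm{G}}
=
\bm{I}\oplus\bm{G}^{-}\bm{T}
=
\bm{I}\oplus\Delta^{-1}\bm{G}^{-}\bm{p}\bm{q}^{-}.
$$

\section{Solution to the minimization problem}
\label{S-SMP}

We first replace the problem by one linear inequality, and then solve that inequality.

\subsection{Characterization of solutions}

\begin{lemma}
\label{L-char}
The least value of $f$ on regular vectors is $\Delta=f(\bm{q})$. A regular vector $\bm{x}$ attains it if and only if
\begin{equation}
\bm{T}\bm{x}\leq\bm{A}\bm{x}.
\label{I-TxAx}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm{x}$ be regular. By \eqref{E-rule} we have $\bm{x}\leq\bm{q}(\bm{q}^{-}\bm{x})$, and so $\bm{A}\bm{x}\leq(\bm{q}^{-}\bm{x})\bm{A}\bm{q}$. Both sides are regular, and inversion gives $f(\bm{x})\geq(\bm{A}\bm{q})^{-}\bm{p}=\Delta=f(\bm{q})$.

Since $f(\bm{x})=\Delta(\bm{A}\bm{x})^{-}\bm{T}\bm{x}$, the vector $\bm{x}$ is optimal exactly when $(\bm{A}\bm{x})^{-}\bm{T}\bm{x}\leq\mathbb{1}$. By \eqref{E-rule} for the regular vector $\bm{A}\bm{x}$, this is \eqref{I-TxAx}.
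\end{proof}

\subsection{Complete solution in closed form}

The next statement is Theorem~12 of \cite{K17}, except that we do not require $\bm{A}$ to have been sparsified beforehand.

\begin{theorem}
\label{T-main}
Suppose that $\bm{A}$ is row-regular, $\bm{p}$ is nonzero, and $\bm{q}$ is regular. Place the matrices $\bm{S}_{\bm{G}}$, $\bm{G}\in\mathcal{A}$, side by side to form a matrix $\bm{S}$, and let $\bm{S}_{0}$ consist of a maximal linearly independent system of its columns.

Then problem \eqref{P-min} has the minimum $\Delta=(\bm{A}\bm{q})^{-}\bm{p}$. Its solutions are precisely the regular vectors in the span of $\bm{S}_{0}$ or, equivalently, the vectors
$$
\bm{x}=\bm{S}_{0}\bm{v},
\qquad
\bm{v}\text{ regular}.
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{L-char}, the minimum is $\Delta$, and the solutions are the regular vectors that satisfy \eqref{I-TxAx}.

Let $\bm{x}$ be a solution. In each row $i$ of $\bm{A}$, keep one entry $a_{ij}$ with $a_{ij}x_{j}=(\bm{A}\bm{x})_{i}$, and replace the rest by $\mathbb{0}$. The resulting matrix $\bm{G}$ satisfies $\bm{G}\bm{x}=\bm{A}\bm{x}\geq\bm{T}\bm{x}$. Each kept entry is nonzero because $\bm{A}\bm{x}$ is regular, and is at least $t_{ij}$ because $a_{ij}x_{j}\geq(\bm{T}\bm{x})_{i}\geq t_{ij}x_{j}$. Thus $\bm{G}\in\mathcal{A}$. Rule \eqref{E-rule} turns $\bm{T}\bm{x}\leq\bm{G}\bm{x}$ into $\bm{G}^{-}\bm{T}\bm{x}\leq\bm{x}$, that is,
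\begin{equation}
\bm{x}=\bm{S}_{\bm{G}}\bm{x}.
\label{E-fix}
\end{equation}
So $\bm{x}$ lies in the span of $\bm{S}$.

Conversely, take any $\bm{G}\in\mathcal{A}$. Its nonzero entries satisfy $g_{ij}\geq\Delta^{-1}p_{i}q_{j}^{-1}$, which says that $\bm{q}^{-}\bm{G}^{-}\bm{p}\leq\Delta$. Hence $\bm{T}\bm{G}^{-}\bm{T}=\Delta^{-2}\bm{p}(\bm{q}^{-}\bm{G}^{-}\bm{p})\bm{q}^{-}\leq\bm{T}$, and
\begin{equation}
\bm{T}\bm{S}_{\bm{G}}
=
\bm{T}\oplus\bm{T}\bm{G}^{-}\bm{T}
=
\bm{T}
\leq
\bm{G}\bm{S}_{\bm{G}}
\leq
\bm{A}\bm{S}_{\bm{G}},
\label{E-key}
\end{equation}
where the first inequality comes from $\bm{G}^{-}\bm{T}\leq\bm{S}_{\bm{G}}$ by \eqref{E-rule}. Therefore $\bm{T}\bm{S}\leq\bm{A}\bm{S}$, and every vector $\bm{S}\bm{u}$ satisfies \eqref{I-TxAx}.

The solutions are thus the regular vectors in the span of $\bm{S}$, which is also the span of $\bm{S}_{0}$. This span contains the solution $\bm{q}$, and no column of $\bm{S}_{0}$ is zero since $\bm{S}_{\bm{G}}\geq\bm{I}$. The parametric form now follows from \eqref{E-reg}.
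\end{proof}

Theorem~11 and Lemma~9 of \cite{K17}, which precede the main theorem there, can now be read off as consequences.

\begin{corollary}
\label{C-main}
Under the assumptions of Theorem~\ref{T-main}, the following hold:
\begin{enumerate}
\item The solutions of \eqref{P-min} are the vectors $\bm{S}_{\bm{G}}\bm{u}$ with $\bm{G}\in\mathcal{A}$ and $\bm{u}$ regular.
\item Problem \eqref{P-min} has the same minimum and the same solutions for $\widehat{\bm{A}}$ as for $\bm{A}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from \eqref{E-fix}, \eqref{E-key} and Lemma~\ref{L-char}. For the second, the matrix $\bm{G}$ selected for the solution $\bm{x}=\bm{q}$ satisfies $\bm{G}\leq\widehat{\bm{A}}\leq\bm{A}$ and $\bm{G}\bm{q}=\bm{A}\bm{q}$, whence $\widehat{\bm{A}}\bm{q}=\bm{A}\bm{q}$. So $\widehat{\bm{A}}$ is row-regular and produces the same $\Delta$, $\bm{T}$, $\mathcal{A}$ and $\bm{S}$ as $\bm{A}$ does.
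\end{proof}

\begin{example}
We trace the proof on the running example of \cite{K17}. In $\mathbb{R}_{\max,+}$, where $\mathbb{0}=-\infty$, let
$$
\bm{A}=\begin{pmatrix}2&0\\4&1\end{pmatrix},
\quad
\bm{p}=\begin{pmatrix}5\\2\end{pmatrix},
\quad
\bm{q}=\begin{pmatrix}1\\2\end{pmatrix},
\quad\text{so that}\quad
\Delta=2,
\quad
\bm{T}=\begin{pmatrix}2&1\\-1&-2\end{pmatrix}.
$$
Only $a_{12}$ is below its threshold, and $\mathcal{A}$ has two members. They give
$$
\bm{S}=\begin{pmatrix}0&-1&0&-1\\\mathbb{0}&0&-2&0\end{pmatrix},
\qquad
\bm{T}\bm{S}=(\bm{T},\bm{T})
\leq
\begin{pmatrix}2&1&2&1\\4&3&4&3\end{pmatrix}
=\bm{A}\bm{S}.
$$
The columns of $\bm{S}$ obey $\bm{s}_{4}=\bm{s}_{2}$ and $\bm{s}_{3}=\bm{s}_{1}\oplus(-2)\bm{s}_{2}$. Hence $\bm{S}_{0}=(\bm{s}_{1},\bm{s}_{2})$, and the solutions fill the half-plane $x_{2}\leq x_{1}+1$, in ordinary notation.

The example also shows why ``maximal'' has to be understood as in Section~\ref{S-LD}. The independent pair $\bm{s}_{2},\bm{s}_{3}$ is maximal under inclusion, yet it generates only the strip $x_{1}-2\leq x_{2}\leq x_{1}+1$.
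\end{example}

\subsection{Comparison with earlier proofs}

The argument in \cite{K17} passes through Lemmas~2, 4, 7 and~9, Corollary~8, and Theorems~10 and~11 of that paper. It is shortened above in three places.
\begin{enumerate}
\item The system $\bm{q}^{-}\bm{x}=\alpha$, $\bm{A}\bm{x}\geq\alpha\Delta^{-1}\bm{p}$ of Lemma~7 gives way to the linear inequality \eqref{I-TxAx}. No equation is left to verify, so the two-sided estimates of $\bm{q}^{-}\bm{x}$ in Theorems~10 and~11 disappear.
\item Line \eqref{E-key} checks the generators themselves. The boxes $\alpha\bm{g}\leq\bm{x}\leq\alpha\bm{h}$, their conversion into spans (Lemma~4), and the merging of the spans (Corollary~8) never occur.
\item A largest term at a solution meets its threshold automatically. This one comparison covers unsparsified matrices, for which \cite{K17} needs the case analysis of Lemma~9.
\end{enumerate}

Once Lemma~\ref{L-char} is known, one could instead solve \eqref{I-TxAx} by the general method of \cite[Theorem~6 and Corollary~7]{K20}. That method also requires the selected terms to remain the largest in their rows. It therefore leads to the Kleene stars of the matrices $\bm{G}^{-}(\bm{T}\oplus\bm{A})$, and relies on a refinement lemma, a trace test, and the theorem that solves $\bm{H}\bm{x}\leq\bm{x}$ for a square matrix $\bm{H}$. The resulting family of generators differs in general from that of Theorem~\ref{T-main}, and would still have to be compared with it. The proof above needs none of these steps.

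\section{Conclusions}

Krivulin's description of all minimizers follows from one residuation rule and two relations: $\bm{x}=\bm{S}_{\bm{G}}\bm{x}$ for a suitable $\bm{G}$, and $\bm{T}\bm{S}_{\bm{G}}=\bm{T}\leq\bm{A}\bm{S}_{\bm{G}}$ for every $\bm{G}$. The proof covers every totally ordered idempotent semifield, and allows zero entries in $\bm{A}$ and $\bm{p}$. The generators are those of \cite{K17}, so we claim no gain in the cost of computing them.

Neither relation depends on $\Delta$ being the minimum. If $\bm{T}$ is replaced by $\theta^{-1}\bm{p}\bm{q}^{-}$ for any $\theta\geq\Delta$, the same lines describe all regular vectors with $f(\bm{x})\leq\theta$. This may be of use in scheduling problems where a prescribed spread of finish times is acceptable.

\end{document}
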